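# Neural Network with Two Hidden Layers is Universal Approximator in its Own Activation Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once its weights are fixed, a neural network is a function $g(\eta,\mathbf x)$ of two arguments: the activation function $\eta$ and the input $\mathbf x$. This paper asks which functions of both arguments can be approximated. On every compact family of non-polynomial activation functions with a common polynomial growth bound, two hidden layers approximate *every* continuous $F(\eta,\mathbf x)$, while one hidden layer in general does not. The growth condition is sharp. Under any superpolynomial bound, every depth $L\ge2$ occurs as the exact depth at which universality begins, although the width is unlimited. If the depth is unrestricted, affine activation functions are the only obstruction. A cascade of two ridgelet transforms gives an exact reconstruction formula without an admissibility condition, whose weights serve all nonzero Lizorkin distributions at once. For Lipschitz activation functions, discretization gives the optimal exponent for smooth targets and a dimension-free rate for Barron-type targets.

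## 1 Introduction

Write a neural network with $L$ hidden layers as

$$g(\eta,\mathbf x)=A_L\circ\eta\circ A_{L-1}\circ\cdots\circ\eta\circ A_0(\mathbf x),\qquad \mathbf x\in X:=[0,1]^m, \tag{1}$$

where $A_0,\dots,A_L$ are affine maps and $\eta$ acts coordinatewise. A universal approximation theorem normally fixes $\eta$ and then chooses the weights. We reverse this order. Given a family $\mathcal K$ of activation functions and a continuous function $F$ on $\mathcal K\times X$, we ask for one choice of weights such that

$$|g(\eta,\mathbf x)-F(\eta,\mathbf x)|\le\varepsilon\qquad\text{for all }(\eta,\mathbf x)\in\mathcal K\times X. \tag{2}$$

The activation function then acts as a second, infinite-dimensional input. The network has to find out which nonlinearity it is made of and respond in a prescribed way, using only that same nonlinearity.

The question comes from a remark of Sonoda and Murata [1]. For the ridgelet transform $\mathscr R_\psi$ and its dual $\mathscr R^\dagger_\eta$, which is a network with a continuum of hidden units, they proved

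$$\mathscr R^\dagger_\eta\mathscr R_\psi f=K_{\psi,\eta}\,f. \tag{3}$$

In their experiments they noticed that one coefficient function $\mathscr R_\psi f$ was inverted by two different activation functions. Indeed, $\eta$ enters the right side of (3) only through the scalar $K=K_{\psi,\eta}$.

One hidden layer cannot remove this scalar, because it is linear in $\eta$. A second layer can. Let the first layer produce both $Kf(\mathbf x)$ and $K$, and apply (3) in the second layer to $\Phi(y,t)=y/t^2$. Formally, the output is

$$K\cdot\Phi\big(Kf(\mathbf x),K\big)=f(\mathbf x). \tag{4}$$

Other choices of $\Phi$ produce other dependences on $\eta$. Table 1 summarizes how far this mechanism reaches.

**Table 1.** When (2) is solvable for every continuous $F$ and every $\varepsilon>0$.

| hidden layers | compact family $\mathcal K$ | answer | result |
|---|---|---|---|
| one | arbitrary | iff no nonzero signed measure on $\mathcal K$ has a polynomial barycenter | Corollary 3.4 |
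| two | polynomial growth | iff $\mathcal K$ contains no polynomial | Theorem 4.3 |
| $L$ | superpolynomial growth | the least sufficient $L$ can be any of $2,3,\dots$, or not exist | Theorem 5.1 |
| unrestricted | arbitrary | iff $\mathcal K$ contains no affine function | Theorem 5.3 |

### 1.1 Activation Functions and Universality

For a single continuous $\eta$, one hidden layer is universal exactly when $\eta$ is not a polynomial. This is the theorem of Leshno, Lin, Pinkus and Schocken [2], which followed Cybenko [3] and Mhaskar and Micchelli [4]; see the survey [5]. It is the one-point case of our problem. Kidger and Lyons [6] showed that deep narrow networks are universal also for non-affine polynomials.

Zhang, Lu and Zhao [7] convert networks with the rectified linear unit (ReLU) to many other activation functions, with new weights for each one. Maiorov and Pinkus [8] store a dense set of functions in one specially built activation function. Classical constructions with steep sigmoids are insensitive to the shape of the sigmoid, but they rely on its two known limits. Our families need no common feature of this kind.

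### 1.2 Ridgelet Transform and Depth

The ridgelet transform is due to Murata [9], Candès [10] and Rubin [11], and [1] extended it to unbounded activation functions. The closest work to our depth-one results is by Sonoda, Ishikawa and Ikeda [12]. They describe the null space of $\mathscr R^\dagger_\eta$ by series of ridgelet transforms and show that further functions can be stored in it. Band-pass ridgelet functions, which we also use, appear in [13]. A deep ridgelet transform based on group representations is given in [14]. There the feature map is fixed in advance.

The well-known depth separations [15, 16] compare the widths needed at different depths. The separation in Theorem 5.1 holds at every width.

### 1.3 Our Goal

The paper [1] closes by asking which ridgelet function should be chosen for a given $\eta$, and what a cascade of ridgelet transforms says about deep networks. We show that a cascade makes the choice unnecessary for reconstruction (Theorem 4.1). Our main goal is to describe everything that such a cascade can approximate (Theorem 4.3), and to show that the polynomial growth assumed in [1] is the exact limit of this description (Corollary 5.2).

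## 2 Preliminaries

### 2.1 Notations

Activation functions, targets and weights are real. We write $\mathcal S$, $\mathcal S'$ and $\mathcal P$ for the Schwartz functions, the tempered distributions and the polynomials. The Lizorkin distributions are $\mathcal S_0'\cong\mathcal S'/\mathcal P$. The action of $\eta$ on a test function is $\langle\eta,\phi\rangle$, and $\widehat f(\boldsymbol\xi)=\int f(\mathbf x)e^{-i\mathbf x\cdot\boldsymbol\xi}\,d\mathbf x$. The space $C(\mathbb R)$ carries the topology of locally uniform convergence.

We use Markov's inequality [17, Ch. 4]: a polynomial $p$ of degree at most $D$ satisfies

$$\|p'\|_{C[0,1]}\le 2D^2\|p\|_{C[0,1]}. \tag{5}$$

### 2.2 Networks and Layers

The *depth* of (1) is $L$. Let $\mathcal N_L$ be the set of scalar-valued functions (1) of depth $L$ and arbitrary width. It is a vector space of continuous functions on $C(\mathbb R)\times\mathbb R^m$ and contains the constants. In particular, $\mathcal N_0$ consists of the affine functions of $\mathbf x$. There are no skip connections.

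**Definition 2.1 (Universal Family).** A *family* is a nonempty compact set $\mathcal K\subset C(\mathbb R)$. It is *tempered* if there are $C,p$ with $|\eta(z)|\le C(1+|z|)^p$ for all $\eta\in\mathcal K$. Let $\overline{\mathcal N_L}$ be the closure of $\mathcal N_L$ in $C(\mathcal K\times X)$. The family is *universal at depth $L$* if $\overline{\mathcal N_L}=C(\mathcal K\times X)$.

**Definition 2.2 (Layer).** A function $H\in C(\mathcal K\times\mathbb R^q)$ is a *layer* if, for every ball $B$, it is a uniform limit on $\mathcal K\times B$ of networks of depth one with $q$ inputs.

Layers form a vector space that is closed under locally uniform limits. For fixed $z$, the value $\eta(z)$ is a layer: take one unit with zero input weights.

**Lemma 2.3 (Cascade).** *If $H$ is a layer and $Y_1,\dots,Y_q\in\overline{\mathcal N_L}$, then $H(\eta,\mathbf Y(\eta,\mathbf x))\in\overline{\mathcal N_{L+1}}$.*

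*Proof.* Take networks $\mathbf Y_n\to\mathbf Y$, a closed ball $B$ containing all their values, and networks $H_n\to H$ on $\mathcal K\times B$. Then $H_n(\eta,\mathbf Y_n)\in\mathcal N_{L+1}$. It converges uniformly to $H(\eta,\mathbf Y)$ because $H$ is uniformly continuous on $\mathcal K\times B$. ∎

The next lemma is the differentiation argument of [2, 5], made uniform in $\eta$.

**Lemma 2.4 (Polynomial Layers).** *Let $\phi\in C_c^\infty(\mathbb R)$ and $J\ge1$. If $P$ is a polynomial of degree at most $J$, then $\langle\eta,\phi^{(J)}\rangle P(\mathbf y)$ is a layer.*

*Proof.* Put $\eta_\phi(u):=\int\eta(u+z)\phi(z)\,dz$, and let $u$ be an affine function of $\mathbf y$. Riemann sums show that $\eta_\phi(u)$ is a layer. Each derivative of $\eta_\phi$ is locally bounded, uniformly on $\mathcal K$. Hence

$$h^{-J}\sum_{i=0}^J(-1)^{J-i}\binom Ji\eta_\phi(ihu)\longrightarrow\eta_\phi^{(J)}(0)\,u^J=(-1)^J\langle\eta,\phi^{(J)}\rangle u^J \tag{6}$$

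locally uniformly as $h\to0$. The $J$-th powers of affine functions span the polynomials of degree at most $J$. ∎

## 3 One Hidden Layer

### 3.1 Ridgelet Transform as a Rank-One Operator in $\eta$

Let $\mathcal Z$ be the space of real $\phi\in\mathcal S(\mathbb R)$ with $\widehat\phi\in C_c^\infty(\mathbb R\setminus\{0\})$, and put $K_\phi(\eta):=\langle\eta,\phi\rangle$. A tempered distribution is a polynomial exactly when its Fourier transform is supported at $0$. Thus

$$\eta\in\mathcal P\iff K_\phi(\eta)=0\ \text{ for all }\phi\in\mathcal Z. \tag{7}$$

We will use the ridgelet transform in several dimensions at once, so we index it by $\phi$ instead of $\psi$. For $f\in\mathcal S(\mathbb R^q)$, $T\in\mathcal S(\mathbb R^{q+1})$ and $\eta\in\mathcal S'(\mathbb R)$, set

$$\mathscr R_\phi f(\mathbf a,b):=\int f(\mathbf y)\,\psi(\mathbf a\cdot\mathbf y-b)\,d\mathbf y,\qquad \widehat\psi(\zeta):=(2\pi)^{-q}|\zeta|^q\,\widehat\phi(\zeta),$$

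$$\mathscr R^\dagger_\eta T(\mathbf y):=\Big\langle\eta,\ z\mapsto\int T(\mathbf a,\mathbf a\cdot\mathbf y-z)\,d\mathbf a\Big\rangle .$$

If $\eta$ is a function of polynomial growth, the last expression is the absolutely convergent integral $\iint T(\mathbf a,b)\eta(\mathbf a\cdot\mathbf y-b)\,d\mathbf a\,db$. The following form of (3) is known [1, 12]. We include the proof because we will discretize it.

**Proposition 3.1 (Reconstruction Formula).** *For $\phi\in\mathcal Z$ and $f\in\mathcal S(\mathbb R^q)$, the function $T=\mathscr R_\phi f$ belongs to $\mathcal S(\mathbb R^{q+1})$, and $\mathscr R^\dagger_\eta T=K_\phi(\eta)f$ for every $\eta\in\mathcal S'(\mathbb R)$.*

*Proof.* Fourier inversion for $\psi$ gives $T(\mathbf a,b)=\frac1{2\pi}\int\widehat\psi(\zeta)\widehat f(-\zeta\mathbf a)e^{-i\zeta b}\,d\zeta$. The function $\widehat\psi(\zeta)\widehat f(-\zeta\mathbf a)$ is Schwartz, since $\widehat\psi$ has compact support away from $0$. Hence $T$ is Schwartz. Moreover,

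$$T(\mathbf a,\mathbf a\cdot\mathbf y-z)=\frac1{2\pi}\int\widehat\psi(\zeta)\,e^{i\zeta z}\,\widehat f(-\zeta\mathbf a)\,e^{-i\zeta\mathbf a\cdot\mathbf y}\,d\zeta. \tag{8}$$

The integral of the last two factors over $\mathbf a$ is $(2\pi)^q|\zeta|^{-q}f(\mathbf y)$. Therefore $\int T(\mathbf a,\mathbf a\cdot\mathbf y-z)\,d\mathbf a=\phi(z)f(\mathbf y)$. ∎

### 3.2 Gains and Polynomial Relations

We now find all functions of $\eta$ that can play the role of $K_\phi$. No growth condition is needed.

**Definition 3.2 (Gain, Polynomial Relation).** A function $k\in C(\mathcal K)$ is a *gain* if $k(\eta)f(\mathbf y)$ is a layer for every $q$ and every $f\in C(\mathbb R^q)$. A *polynomial relation* is a finite signed Borel measure $\nu$ on $\mathcal K$ whose barycenter $\eta_\nu(z):=\int\eta(z)\,d\nu(\eta)$ is a polynomial.

**Theorem 3.3 (Structure Theorem for Gains).** *A function $k\in C(\mathcal K)$ is a gain if and only if $\int k\,d\nu=0$ for every polynomial relation $\nu$.*

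*Proof.* Let $\eta_\nu$ be a polynomial of degree at most $p$, where $p\ge0$. For every network $g$ of depth one, $\int g(\eta,\mathbf y)\,d\nu(\eta)$ is a polynomial of degree at most $p$. Suppose $k(\eta)e^{y_1}$ is a uniform limit of such networks for $\mathbf y$ in a cube. Then $e^{y_1}\int k\,d\nu$ is a polynomial there, so $\int k\,d\nu=0$.

Conversely, let $k$ annihilate all polynomial relations, and fix $J\ge1$. If a measure $\nu$ annihilates all the functions $\eta\mapsto\langle\eta,\phi^{(J)}\rangle$ with $\phi\in C_c^\infty$, then $\eta_\nu^{(J)}=0$. Thus $\nu$ is a polynomial relation and annihilates $k$. By the Hahn–Banach theorem, $k$ is a uniform limit of these functions. Lemma 2.4 shows that $k(\eta)P(\mathbf y)$ is a layer when $\deg P\le J$. Since $J$ is arbitrary, the Weierstrass theorem finishes the proof. ∎

**Corollary 3.4 (Universality at Depth One).** *A family is universal at depth one if and only if it has no nonzero polynomial relation.*

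*Proof.* If there is none, every $k\in C(\mathcal K)$ is a gain, and the products $k(\eta)f(\mathbf x)$ span a dense subspace. Otherwise choose a relation $\nu$ and a function $k$ with $\int k\,d\nu\ne0$. The preceding proof shows that $k(\eta)e^{x_1}\notin\overline{\mathcal N_1}$. ∎

**Example 3.5.** The ReLU and the absolute value satisfy $2z_+-|z|=z$. Hence $2g(z_+,\mathbf x)-g(|z|,\mathbf x)$ is affine for every $g\in\mathcal N_1$. With one hidden layer and shared weights, these two activation functions can approximate a common target only if it is affine.

## 4 Two Hidden Layers

### 4.1 Reconstruction Formula without Admissibility Condition

The calculation (4) fails when $K=0$, and every single $\phi$ has non-polynomial $\eta$ with $K_\phi(\eta)=0$. We therefore let the second layer select $\phi$.

Fix a sequence $(\phi_i)$ that is dense in $\mathcal Z$ for the Schwartz topology. Fix $h\in C_c^\infty((1/2,3))$ with $h=1$ on $[1,2]$. Let the target be

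$$F(\eta,\mathbf x)=\Psi\big(\langle\eta,\chi_1\rangle,\dots,\langle\eta,\chi_d\rangle,\mathbf f(\mathbf x)\big),$$

where $\chi_j\in\mathcal S(\mathbb R)$, $\mathbf f\in\mathcal S(\mathbb R^m)^r$ and $\Psi\in C_c^\infty(\mathbb R^{d+r})$. This includes $F=f(\mathbf x)$ for every Schwartz function $f$. The outputs of the first hidden layer are

$$v_j:=\langle\eta,\chi_j\rangle,\qquad t_i:=\langle\eta,\phi_i\rangle,\qquad \mathbf y_i:=\mathscr R^\dagger_\eta\mathscr R_{\phi_i}\mathbf f(\mathbf x).$$

The first two are integrals of units with zero input weights. For a finite nonempty set $S\subset\mathbb N$ with largest element $i$, write $\mathbf t_S=(t_j)_{j\in S}$ and define the test function

$$\Phi_S(\mathbf v,\mathbf y,\mathbf t_S):=(-1)^{|S|-1}\,t_i^{-1}\,\Psi(\mathbf v,\mathbf y/t_i)\prod_{j\in S}h(t_j).$$

None of the weights depends on $\eta$.

**Theorem 4.1 (Cascade Reconstruction Formula).** *For every non-polynomial $\eta\in\mathcal S'(\mathbb R)$ and every $\mathbf x\in\mathbb R^m$,*

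$$\sum_{i=1}^\infty\ \sum_{\max S=i}\big(\mathscr R^\dagger_\eta\mathscr R_{\phi_i}\Phi_S\big)(\mathbf v,\mathbf y_i,\mathbf t_S)=F(\eta,\mathbf x).$$

*The terms of the outer series vanish beyond an index that depends only on $\eta$.*

*Proof.* By Proposition 3.1, $\mathbf y_i=t_i\mathbf f(\mathbf x)$ and $\mathscr R^\dagger_\eta\mathscr R_{\phi_i}\Phi_S=t_i\Phi_S$. Hence the $i$-th term is $F\cdot h(t_i)\prod_{j<i}(1-h(t_j))$. The first $I$ terms add up to

$$F(\eta,\mathbf x)\Big(1-\prod_{j\le I}\big(1-h(t_j)\big)\Big).$$

By (7), $\phi\mapsto\langle\eta,\phi\rangle$ is a nonzero continuous linear functional on $\mathcal Z$. So some $t_j$ lies in $(1,2)$, and the product is zero for all $I\ge j$. ∎

The same weights thus serve the ReLU, all truncated powers, the sigmoid, the step function and Dirac's $\delta$.

### 4.2 Closure Theorem

We return to finite networks and arbitrary continuous targets.

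**Definition 4.2 (Finite Degree).** A family has *finite degree* if there is an integer $p\ge0$ such that $\deg\eta_\nu\le p$ for all polynomial relations $\nu$.

Every tempered family has finite degree, because barycenters inherit the growth bound up to a constant. So does every family in a finite-dimensional subspace of $C(\mathbb R)$, and in particular every finite family.

**Theorem 4.3 (Closure Theorem).** *Let $\mathcal K$ be tempered or, more generally, of finite degree, and let $L\ge2$. A function $F\in C(\mathcal K\times X)$ belongs to $\overline{\mathcal N_L}$ if and only if it agrees on $(\mathcal K\cap\mathcal P)\times X$ with a network of depth $L$.*

*In particular, $\mathcal K$ is universal at depth two if and only if it contains no polynomial.*

*Proof.* *Necessity.* Every polynomial in $\mathcal K$ has degree at most $p$. For such $\eta$, a network of depth $L$ is a polynomial in $\mathbf x$ and the coefficients of $\eta$, with degree bounded in terms of $p$ and $L$. The restrictions of $\mathcal N_L$ to $(\mathcal K\cap\mathcal P)\times X$ therefore form a finite-dimensional space, which is closed. This also rules out universality when $\mathcal K\cap\mathcal P\ne\emptyset$.

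*Sufficiency.* After subtracting a network, we may assume $F=0$ on $(\mathcal K\cap\mathcal P)\times X$. Fix $\varepsilon>0$. The set

$$\mathcal K_\varepsilon:=\{\eta\in\mathcal K:\|F(\eta,\cdot)\|_\infty\ge\varepsilon\}$$

is compact and contains no polynomial. If it is empty, the zero network suffices. By Theorem 3.3, every function $\langle\eta,\phi^{(p+1)}\rangle$ with $\phi\in C_c^\infty$ is a gain. At each point of $\mathcal K_\varepsilon$, one of these gains exceeds $1$. By compactness there are gains $\mathbf t=(t_1,\dots,t_N)$ with $|\mathbf t|\ge1$ on $\mathcal K_\varepsilon$.

By the Stone–Weierstrass theorem, there are points $z_1,\dots,z_d$ and a polynomial $P$ such that

$$|F(\eta,\mathbf x)-P(\mathbf v,\mathbf x)|\le\varepsilon,\qquad \mathbf v:=(\eta(z_1),\dots,\eta(z_d)).$$

By Lemma 2.3, the components of $\mathbf t$, $\mathbf v$ and $\mathbf y_i:=t_i^{L-1}\mathbf x$ belong to $\overline{\mathcal N_{L-1}}$. For $\mathbf y_i$, apply the layer $t_i(\eta)y$ repeatedly.

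Choose a continuous $\rho:\mathbb R^N\to[0,1]$ with $\rho=0$ for $|\mathbf t|\le1/2$ and $\rho=1$ for $|\mathbf t|\ge1$. The functions

$$\Phi_i(\mathbf t,\mathbf v,\mathbf y_1,\dots,\mathbf y_N):=\rho(\mathbf t)\,\frac{t_i}{|\mathbf t|^2}\,P\left(\mathbf v,\ \frac{\sum_jt_j^{L-1}\mathbf y_j}{\sum_jt_j^{2L-2}}\right),$$

extended by zero at $\mathbf t=0$, are continuous. Since the $t_i$ are gains, $\sum_it_i(\eta)\Phi_i$ is a layer. Its value at the above arguments is $\rho(\mathbf t)P(\mathbf v,\mathbf x)$, which therefore lies in $\overline{\mathcal N_L}$. Where $\rho<1$, we have $\eta\notin\mathcal K_\varepsilon$. Hence

$$|F-\rho P|\le(1-\rho)|F|+\rho|F-P|\le\varepsilon.\qquad∎$$

### 4.3 Examples and Consequences

**Example 4.4.** Let $\eta_\alpha(z)=\max(z,\alpha z)$, $0\le\alpha\le1/2$, be the leaky ReLUs. Given any continuous path $\alpha\mapsto f_\alpha$ in $C(X)$, one network of depth two follows the whole path within $\varepsilon$ as the slope $\alpha$ changes. At depth one, the output is affine in $\alpha$.

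Compactness can be dropped if uniformity in $\eta$ is not required. Let $\mathcal A$ be the set of all non-polynomial $\eta$ that satisfy, for some integer $j\ge1$,

$$|\eta(z)|\le j(1+|z|)^j,\qquad |\eta(z+u)-\eta(z)|\le j(1+|z|)^j|u|^{1/j}\quad(|u|\le1). \tag{9}$$

**Corollary 4.5 (A Single Sequence).** *For every continuous $F$ on $\mathcal A\times X$, there are $g_n\in\mathcal N_2$ such that $g_n(\eta,\cdot)\to F(\eta,\cdot)$ uniformly on $X$ for every $\eta\in\mathcal A$.*

*Proof.* Let $\mathcal K_{j,k}$ consist of the functions that satisfy (9) and have distance at least $1/k$, in $C[-k,k]$, from the polynomials of degree at most $j$. These sets are compact by the Arzelà–Ascoli theorem. They are tempered, contain no polynomial, and cover $\mathcal A$. Apply Theorem 4.3 to $\bigcup_{j,k\le n}\mathcal K_{j,k}$ with accuracy $1/n$. ∎

The units need not even share one activation function.

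**Corollary 4.6 (Heterogeneous Units).** *Let $\mathcal K$ be a convex tempered family without polynomials, let $F\in C(\mathcal K\times X)$, and let $\varepsilon>0$. There is a network of depth two with the following property. If each unit draws its own activation function independently from any probability measure $\nu$ on $\mathcal K$, then with probability at least $1-\varepsilon$ the output is uniformly within $\varepsilon$ of $F(\eta_\nu,\cdot)$.*

*Proof.* Take $g\in\mathcal N_2$ within $\varepsilon/2$ of $F$. Replace each unit by $R$ copies and divide their outgoing weights by $R$. Each group acts as one unit whose activation function is the mean of $R$ samples. This mean and $\eta_\nu$ both lie in $\mathcal K$.

Chebyshev's inequality at finitely many points, together with equicontinuity, shows that the mean tends to $\eta_\nu$ in probability, uniformly in $\nu$. The output of $g$ is uniformly continuous in $\mathbf x$ and the finite list of activation functions of its units. A large $R$ therefore suffices. ∎

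## 5 Activation Functions beyond Polynomial Growth

For a single activation function, growth at infinity plays no role [2]. One might therefore expect Theorem 4.3 to hold for all families. In fact, it fails at every fixed depth.

### 5.1 Depth Hierarchy

**Theorem 5.1 (Depth Hierarchy).** *Let $W:\mathbb R\to[1,\infty)$ be continuous, with $W(z)/|z|^k\to\infty$ as $|z|\to\infty$ for every $k$. For each $L\in\{1,2,\dots,\infty\}$ there is a convex family $\mathcal K_L$ of non-polynomial entire functions, with $|\eta|\le W$ on $\mathbb R$, such that:*

1. *If $\ell\le L$ is finite and a function $f(\mathbf x)$ belongs to $\overline{\mathcal N_\ell}$, then $f$ is a polynomial.*
2. *If $L<\infty$, then $\mathcal K_L$ is universal at depth $L+1$.*

See Appendix A for the proof. On $\mathcal K_L$, networks of depth $L$ cannot approximate even $e^{x_1}$, whatever their width. One more layer makes every continuous $F(\eta,\mathbf x)$ approximable.

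**Corollary 5.2 (Sharp Growth Condition).** *For a continuous $W:\mathbb R\to[1,\infty)$, the following are equivalent.*

1. *Every polynomial-free family bounded by $W$ is universal at depth two.*
2. *Every such family is universal at some finite depth.*
3. *$\liminf_{|z|\to\infty}W(z)/|z|^p<\infty$ for some $p$.*

*Proof.* Under condition 3, a polynomial bounded by a multiple of $W$ has degree at most $p$, so Theorem 4.3 gives condition 1. Condition 1 implies condition 2. If condition 3 fails, the family $\mathcal K_\infty$ violates condition 2. ∎

### 5.2 Unrestricted Depth

If the depth may increase with the accuracy, both the growth condition and the exclusion of non-affine polynomials disappear.

**Theorem 5.3 (Universality with Unrestricted Depth).** *For any family $\mathcal K$, the union $\bigcup_L\mathcal N_L$ is dense in $C(\mathcal K\times X)$ if and only if $\mathcal K$ contains no affine function.*

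Appendix B contains the proof. As in [6], it builds products from a quadratic layer. The additional difficulty is that every product carries an unknown factor, and these factors accumulate with the depth.

## 6 Discretization and Approximation Rates

For $M\ge4$, let $\mathcal L_M$ be the set of $M$-Lipschitz functions $\eta$ with $|\eta(0)|\le M$ whose distance from the affine functions in $C[-1,1]$ is at least $1/M$. This is an infinite-dimensional tempered family without polynomials. For large $M$ it contains the ReLU, softplus, GELU, the sigmoid, $\tanh$, $\sin$ and the Gaussian.

We consider targets of the form

$$F(\eta,\mathbf x)=\Psi\big(\eta(z_1),\dots,\eta(z_d),\mathbf f(\mathbf x)\big),\qquad \Psi\in C^\infty(\mathbb R^{d+r}),\quad \mathbf f:X\to[-1,1]^r. \tag{10}$$

Those with $\mathbf f(\mathbf x)=\mathbf x$ are already dense in $C(\mathcal L_M\times X)$. Below, $n\ge2$.

**Theorem 6.1 (Optimal Exponent for Smooth Targets).** *Let $\mathbf f(\mathbf x)=\mathbf x$ in (10), and let $\gamma<1$. There is $C$ such that, for every $n$, some $g\in\mathcal N_2$ with at most $n$ hidden units satisfies*

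$$\sup_{\mathcal L_M\times X}|g-F|\le Cn^{-\gamma}.$$

*Conversely, for $F=x_1$, every network of any depth $L\ge1$ with at most $n$ units in its first hidden layer has error at least $1/(4n)$.*

For high-dimensional inputs we use the unit ball of the ReLU Barron space [18, 19]. It consists of the functions

$$f(\mathbf x)=\int(\mathbf w\cdot\mathbf x-c)_+\,d\mu(\mathbf w,c), \tag{11}$$

where $\mu$ has total variation at most $1$ and is supported in $\{\|\mathbf w\|_1+|c|\le1\}$.

**Theorem 6.2 (Dimension-Free Rate).** *Let each component of $\mathbf f$ in (10) have the form (11), and let $\lambda$ be a probability measure on $X$. For every $n$, some $g\in\mathcal N_2$ with at most $n$ hidden units satisfies*

$$\left(\int_X\sup_{\eta\in\mathcal L_M}|g(\eta,\mathbf x)-F(\eta,\mathbf x)|^2\,d\lambda(\mathbf x)\right)^{1/2}\le\frac C{\sqrt n}.$$

*The constant depends only on $M$, $\Psi$ and $z_1,\dots,z_d$. It is independent of $m$, $\mathbf f$ and $\lambda$.*

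The proofs are in Appendices C and D. We do not claim that the exponent in Theorem 6.2 is optimal.

## 7 Concluding Remarks

We have treated the activation function as a variable of the network. One hidden layer preserves every linear relation among activation functions modulo polynomials. For tempered families, a second layer removes all of these constraints except those on the polynomial members themselves. Beyond polynomial growth, the required depth can be arbitrary. Thus the Lizorkin setting of [1], which is not needed for a single activation function, becomes the natural boundary once $\eta$ varies.

Two questions remain open.

1. Can the Hölder condition in Corollary 4.5 be removed? Theorem 4.1 needs no regularity, but our discretization needs equicontinuity.
2. Is there an intrinsic formula for the least universal depth of a family of infinite degree? In Appendix A, this depth is governed by how small the Taylor coefficients of its members can be.

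## Appendix A. Proof of Theorem 5.1

**Step 0: The families.** Put $w_k:=2^{-k-1}\inf_zW(z)(1+|z|)^{-k}>0$. For $t\in[0,1]^{\mathbb N_0}$, define

$$\eta_t(z):=\sum_{k\ge0}t_kw_kz^k.$$

Since $w_k|z|^k\le2^{-k-1}W(z)$ on $\mathbb R$, these functions are entire and satisfy $|\eta_t|\le W$. Each of their derivatives is locally bounded, uniformly in $t$. The map $t\mapsto\eta_t$ is injective and continuous for the product topology. Let

$$\delta_k:=\begin{cases}(k+1)^{-2L+1/2},&L<\infty,\\ 2^{-k},&L=\infty,\end{cases}\qquad \mathcal K_L:=\{\eta_t:\delta_k\le t_k\le1\text{ for all }k\}.$$

This set is compact and convex, and it contains no polynomial.

**Step 1: Failure at depth $\ell\le L$.** The case $\ell=0$ is trivial. For $\ell\ge1$, put $d_J:=1+J+\dots+J^{\ell-1}$. If $L<\infty$, then $d_J^2\delta_J=O(J^{-3/2})$. If $L=\infty$, this sequence decays exponentially. In both cases we can fix $J_0\ge1$ with

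$$\sum_{J>J_0}2d_J^2\delta_J\le\tfrac12.$$

Suppose $g\in\mathcal N_\ell$ satisfies $|g-f|\le\varepsilon$ on $\mathcal K_L\times X$. Define

$$E_J:=\sup\big\{|g(\eta_t,\mathbf x)-f(\mathbf x)|:\ \mathbf x\in X,\ \ t_k\in[\delta_k,1]\ (k\le J),\ \ t_k=0\ (k>J)\big\}.$$

The function $g(\eta_t,\mathbf x)$ is uniformly continuous on $[0,1]^{\mathbb N_0}\times X$. Hence $\limsup_{J\to\infty}E_J\le\varepsilon$.

Let $J>J_0$, and fix all variables in the definition of $E_J$ except $t_J$. Then $p(t_J):=g(\eta_t,\mathbf x)-f(\mathbf x)$ is a polynomial of degree at most $d_J$. Indeed, the first hidden layer has degree at most $1$ in $t_J$, and each further layer changes a degree bound $D$ into $JD+1$. We have $|p|\le E_J$ on $[\delta_J,1]$. By (5),

$$\|p\|_{C[0,1]}\le E_J+2d_J^2\delta_J\|p\|_{C[0,1]}.$$

Evaluating at $t_J=0$ gives $E_{J-1}\le E_J/(1-2d_J^2\delta_J)$. Since $\prod_{J>J_0}(1-2d_J^2\delta_J)\ge1/2$, iteration yields $E_{J_0}\le2\varepsilon$.

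If $\eta$ is a polynomial of degree $J_0$, then $g(\eta,\cdot)$ has degree at most $J_0^\ell$. So $f$ is within $2\varepsilon$ of a polynomial of degree at most $J_0^\ell$. As $J_0$ does not depend on $\varepsilon$, every $f(\mathbf x)\in\overline{\mathcal N_\ell}$ is a polynomial.

**Step 2: Functions available at depth $L<\infty$.** Regard $t_J$ as a function on $\mathcal K_L$. Apply (6) with $\eta$ itself in place of $\eta_\phi$. Since $\eta_t^{(J)}(0)=J!\,w_Jt_J$, we obtain, for $J\ge1$:

$$t_J\,P(\mathbf y)\ \text{ is a layer whenever }\deg P\le J. \tag{12}$$

By Lemma 2.3, $\overline{\mathcal N_L}$ contains every $t_k$ and the components of $t_1^L\mathbf x$. These functions separate the points of $\mathcal K_L\times X$, because $t_1\ge\delta_1>0$. By the Stone–Weierstrass theorem, it suffices to show that every polynomial $Q$ in finitely many of them belongs to $\overline{\mathcal N_{L+1}}$.

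The space $\overline{\mathcal N_L}$ also contains $t_J^i$ for $0\le i\le J^{L-1}$. This is clear at depth one. If the powers up to $D$ are available at some depth, then (12), applied to products of $J$ of them, gives the powers up to $JD+1$ at the next depth.

**Step 3: Success at depth $L+1$.** Let $e=\deg Q$ and $J>2e$, and put $D:=(J-e)J^{L-1}\ge J^L/2$. Each power $t_J^i$ with $i\le D$ is a product of $J-e$ powers from Step 2. By (12),

$$t_J\,p(t_J)\,Q\in\overline{\mathcal N_{L+1}}\qquad\text{whenever }\deg p\le D.$$

Let $C_D$ be the Chebyshev polynomial of degree $D$, and write $\delta=\delta_J$. Define $p$ by

$$1-s\,p(s)=C_D\Big(\frac{1+\delta-2s}{1-\delta}\Big)\Big/C_D\Big(\frac{1+\delta}{1-\delta}\Big).$$

We have $|C_D|\le1$ on $[-1,1]$ and $C_D(1+u)\ge1+D^2u$ for $u\ge0$. Hence

$$\sup_{\delta\le s\le1}|1-s\,p(s)|\le\frac1{1+2D^2\delta_J}=O(J^{-1/2}).$$

Letting $J\to\infty$ gives $Q\in\overline{\mathcal N_{L+1}}$. ∎

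## Appendix B. Proof of Theorem 5.3

**Necessity.** If $\eta$ is affine, then every $g(\eta,\cdot)$ is affine.

**Sufficiency.** By compactness and scaling, there are finitely many functions $k_i(\eta)=\langle\eta,\phi_i''\rangle$, with $\phi_i\in C_c^\infty$, and a constant $s_0>0$ such that

$$s_0\le s:=\sum_ik_i^2\le1\quad\text{on }\mathcal K.$$

Write $\mathcal E_n:=\overline{\mathcal N_{2n}}$. Two applications of Lemmas 2.3 and 2.4 give

$$U,V\in\mathcal E_n\ \Longrightarrow\ sUV=\sum_ik_i\,(k_iUV)\in\mathcal E_{n+1}. \tag{13}$$

We draw two consequences.

First, $\mathcal E_n$ contains all polynomials in $s$ of degree less than $2^n$. This follows from (13) by induction, since every $\mathcal E_n$ contains the constants.

Second, let $Q$ be a monomial in the coordinates $x_i$ and the values $\eta(z)$. Then there are integers $e_n\ge0$, with $e_n=O(n)$, such that $s^{e_n}Q\in\mathcal E_n$ for all large $n$. Indeed, $s^nx_i\in\mathcal E_n$, and $\eta(z)\in\mathcal E_n$ for $n\ge1$. By (13), the property passes to products.

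It follows that $s^{e_n+1}p(s)Q\in\mathcal E_{n+1}$ whenever $n$ is large and $\deg p<2^n$. Define $p$ by

$$s^{e_n+1}p(s)=\big(1-(1-s)^n\big)^{e_n+1}.$$

Its degree is $O(n^2)$, so it is allowed for large $n$. On $[s_0,1]$, the right side differs from $1$ by at most $(e_n+1)(1-s_0)^n$, which tends to $0$. Thus $\operatorname{dist}(Q,\mathcal E_n)\to0$.

Each $\mathcal E_n$ is a vector space, so the same holds for linear combinations of monomials. These are dense by the Stone–Weierstrass theorem. ∎

## Appendix C. Proof of Theorem 6.1

In the upper bounds it is enough to use $O(n)$ units, after changing the constant.

**Step 1: Discretization on a uniform grid.** *Let $\phi\in\mathcal Z$, $G\in C_c^\infty(\mathbb R^q)$ and $\gamma<1$, and let $B$ be a ball. A network of depth one with $O(n)$ units approximates $K_\phi(\eta)G(\mathbf y)$ within $O(n^{-\gamma})$ on $\mathcal L_M\times B$.*

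Put $T=\mathscr R_\phi G$. Poisson's formula gives, for $\zeta\ne0$,

$$\Delta^q\sum_{\mathbf a\in\Delta\mathbb Z^q}\widehat G(-\zeta\mathbf a)e^{-i\zeta\mathbf a\cdot\mathbf y}=\frac{(2\pi)^q}{|\zeta|^q}\sum_{\mathbf k\in\mathbb Z^q}G\Big(\mathbf y+\frac{2\pi\mathbf k}{\zeta\Delta}\Big).$$

Fix $\Delta>0$ so small that only $\mathbf k=0$ contributes when $\mathbf y\in B$ and $\zeta\in\operatorname{supp}\widehat\phi$. Summing (8) over $\mathbf a$ and integrating against $\eta(z)$, we obtain the exact identity

$$K_\phi(\eta)G(\mathbf y)=\Delta^q\sum_{\mathbf a\in\Delta\mathbb Z^q}\int T(\mathbf a,b)\,\eta(\mathbf a\cdot\mathbf y-b)\,db.$$

The integrand and its almost-everywhere derivative in $b$ decay faster than any power of $|\mathbf a|+|b|$, uniformly on $\mathcal L_M\times B$.

Replace each integral by a Riemann sum of step $\varepsilon$. The bound $|\int u-\varepsilon\sum_ju(\varepsilon j)|\le\varepsilon\int|u'|$ shows that the total error is $O(\varepsilon)$. For any fixed $\kappa>0$, discarding the terms with $|\mathbf a|+|b|>\varepsilon^{-\kappa}$ costs another $O(\varepsilon)$. There remain $O(\varepsilon^{-1-(q+1)\kappa})$ units. A sufficiently small $\kappa$ proves the claim.

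**Step 2: The second layer.** This step applies to every target (10). By (7) and compactness, choose $\phi_1,\dots,\phi_N\in\mathcal Z$ such that $\mathbf t:=(K_{\phi_i}(\eta))_i$ satisfies $|\mathbf t|\ge1$ on $\mathcal L_M$. Put

$$\mathbf v:=(\eta(z_j))_j,\qquad \mathbf y_i:=t_i\mathbf f(\mathbf x),\qquad \mathbf Y:=(\mathbf t,\mathbf v,\mathbf y_1,\dots,\mathbf y_N).$$

The values of $\mathbf Y$ lie in a compact subset of $\{|\mathbf t|\ge1\}$ that depends only on $M$, $r$ and the $z_j$. Choose $\Phi_i\in C_c^\infty$ that agrees on this set with

$$\frac{t_i}{|\mathbf t|^2}\,\Psi\Big(\mathbf v,\ \frac{\sum_jt_j\mathbf y_j}{|\mathbf t|^2}\Big).$$

Then $F=\sum_iK_{\phi_i}(\eta)\Phi_i(\mathbf Y)$.

Suppose $\widetilde{\mathbf Y}$ is a network of depth one with $O(n)$ units and values in a fixed ball. Apply Step 1 to each $\Phi_i$ on that ball. Since the $\Phi_i$ are Lipschitz, the resulting $g\in\mathcal N_2$ has $O(n)$ units and satisfies

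$$|g-F|\le C\big(n^{-\gamma}+|\widetilde{\mathbf Y}-\mathbf Y|\big)\quad\text{at every }(\eta,\mathbf x). \tag{14}$$

The vector $\mathbf v$ is computed exactly by $d$ units. Step 1 with a constant input approximates $\mathbf t$ within $O(n^{-\gamma})$. Only the $\mathbf y_i$ remain.

**Step 3: Upper bound.** If $\mathbf f(\mathbf x)=\mathbf x$, apply Step 1 to test functions that equal the coordinates $x_j$ on $X$. Then $|\widetilde{\mathbf Y}-\mathbf Y|=O(n^{-\gamma})$, and (14) gives the result.

**Step 4: Lower bound.** On the segment $\mathbf x=(x,0,\dots,0)$, the first hidden layer consists of at most $n$ functions $\eta(a_jx-b_j)$. Divide $[0,1]$ into $2n$ equal intervals $I_k$, and put

$$J_{j,k}:=(a_jI_k-b_j)\cap[0,1].$$

For each $j$, the lengths of these sets add up to at most $1$. So there is a $k$ for which $E:=\bigcup_jJ_{j,k}$ has measure at most $1/2$. Define

$$\eta(z):=\frac{\big|(-\infty,z]\cap([0,1]\setminus E)\big|}{\big|[0,1]\setminus E\big|}.$$

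This function is $2$-Lipschitz, with $\eta(-1)=\eta(0)=0$ and $\eta(1)=1$. Its second difference at these three points is $1$, so its distance from the affine functions is at least $1/4$. Thus $\eta\in\mathcal L_M$.

Every unit of the first layer is constant on $I_k$, and hence so is $g(\eta,\cdot)$. Its distance from $x_1$ is at least $|I_k|/2=1/(4n)$. ∎

## Appendix D. Proof of Theorem 6.2

We use (14) with $\gamma=1/2$. It remains to approximate $K_\phi(\eta)f(\mathbf x)$, for fixed $\phi\in\mathcal Z$ and $f$ as in (11), by uniformly bounded networks of depth one. We apply the sampling argument of Maurey and Barron [18] in a Hilbert space of functionals of $\eta$.

**Step 1: Reduction to bounded activation functions.** Choose $h>0$ with $\operatorname{supp}\widehat\phi\subset(-2\pi/h,2\pi/h)$. Define $\phi_*\in\mathcal Z$ by $\widehat{\phi_*}(\zeta)=\widehat\phi(\zeta)/(e^{-ih\zeta}-1)$, and put $\tau:=\eta(\cdot+h)-\eta$. Then

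$$K_\phi(\eta)=K_{\phi_*}(\tau),\qquad |\tau|\le Mh,\qquad |\tau'|\le2M\ \text{ a.e.}$$

**Step 2: Representation of the ReLU.** Take $\omega\in C_c^\infty((1/2,2))$ with $\sum_{\ell\in\mathbb Z}\omega(2^\ell s)=1$ for $s>0$, and put $G(s)=s\,\omega(s)$. For $|s|\le1$, we have $s_+=\sum_{\ell\ge0}2^{-\ell}G(2^\ell s)$. Proposition 3.1 gives

$$K_\phi(\eta)\,s_+=\int\tau(as-b)\,d\pi(a,b).$$

Here $\pi$ is the sum over $\ell\ge0$ of the images of the measures $2^{-\ell}\mathscr R_{\phi_*}G(a,b)\,da\,db$ under $(a,b)\mapsto(2^\ell a,b)$. With $\theta(a,b):=(1+|a|+|b|)^{3/4}$,

$$\int\theta\,d|\pi|\le C\sum_{\ell\ge0}2^{-\ell}\,2^{3\ell/4}<\infty.$$

**Step 3: Sampling.** Let $\mathcal H$ be the Hilbert space with norm

$$\|\tau\|_{\mathcal H}^2:=\int\big(\tau^2+\tau'^2\big)(1+|z|)^{-3/2}\,dz.$$

The functions $\tau$ from Step 1 form a bounded subset of $\mathcal H$. The Sobolev inequality on $[z-1,z+1]$ shows that the evaluation functional $\delta_z$ has norm at most $C(1+|z|)^{3/4}$.

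Put $\sigma:=\pi\otimes\mu$ and $Z:=\int\theta\,d|\sigma|\le C$. We may assume $Z>0$. Draw $(a,b,\mathbf w,c)$ from the probability measure $\theta|\sigma|/Z$, and define

$$\xi(\mathbf x):=\frac Z{\theta(a,b)}\,\frac{d\sigma}{d|\sigma|}\;\delta_{a(\mathbf w\cdot\mathbf x-c)-b}\in\mathcal H^*.$$

Since $|\mathbf w\cdot\mathbf x-c|\le1$, we have $\|\xi(\mathbf x)\|_{\mathcal H^*}\le C$. By Step 2, the value of $\mathbb E\,\xi(\mathbf x)$ at $\tau$ is $K_\phi(\eta)f(\mathbf x)$. The mean $\bar\xi$ of $n$ independent copies satisfies

$$\mathbb E\int_X\big\|\bar\xi(\mathbf x)-\mathbb E\,\xi(\mathbf x)\big\|_{\mathcal H^*}^2\,d\lambda(\mathbf x)\le\frac{C^2}n.$$

Fix a sample for which the integral is at most $C^2/n$. The value of $\bar\xi(\mathbf x)$ at $\tau$ is a network of depth one in $\eta$ with $2n$ units. It is bounded on $\mathcal L_M\times X$ independently of $n$, and its error is at most $\|\tau\|_{\mathcal H}\|\bar\xi(\mathbf x)-\mathbb E\,\xi(\mathbf x)\|_{\mathcal H^*}$.

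Apply this to each $\phi_i$ and each component of $\mathbf f$, and insert the result in (14). No constant depends on $m$, $\mathbf f$ or $\lambda$. ∎
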